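# Dynamic Pricing in High Dimensions without Sparse Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices products described by $d$ features and observes only whether each one sells. Valuations are linear in the features, up to noise with a known distribution. Javanmard and Nazerzadeh obtained logarithmic regret when the coefficient vector is sparse. If it is merely bounded in $\ell_1$, a loss of order $\sqrt{T\log d}$ against a clairvoyant is unavoidable in high dimensions. We ask whether the seller can nevertheless keep up with every sparse *pricing rule*.

We give a deterministic policy whose regret against the best of any $N$ pricing rules is $O(\log N+\log d)$, uniformly in the horizon $T$ and for arbitrary feature sequences. Against the best rule that uses $s$ features, the regret is $O(s\log(dT))$. The $\ell_1$ ball is the largest $\ell_q$ ball on which logarithmic regret is possible. For normal or logistic noise, $1\le q\le2$ and $d\ge T^6$, the minimax regret against just two rules is $\Theta(\min\{T^{q-1}(\log d)^{2-q},\sqrt T\})$.

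## 1 Introduction

A marketplace may record thousands of attributes for each product, while a good price list depends on only a few. Javanmard and Nazerzadeh [JN16] capture this by assuming that the valuations themselves are sparse. In their model, the product offered in period $t$ has value
$$v_t=\mu_0\cdot x_t+z_t,$$
where $\|x_t\|_\infty\le1$, $\|\mu_0\|_1\le W$, and the law of $z_t$ is known. Their policy has regret $O(s\log d\log T)$ when $\mu_0$ is $s$-sparse and the features are well conditioned. Without these two conditions, their guarantee is $O(\sqrt{T\log d})$.

We move the sparsity from the customers to the benchmark. Suppose that every feature may matter a little. *Can the seller still earn as much as the best sparse pricing rule, up to a logarithmic term?*

There is reason to doubt it. Features that are too weak to be detected act as extra noise of unknown variance, and an unknown noise variance forces regret $\Omega(\sqrt T)$ [JN16, XW21]. An oracle inequality with leading constant larger than one does not settle the question either, since the approximation error of the best sparse rule can itself be of order $\sqrt T$.

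We show that the answer is yes, and determine how far it extends.

* On the $\ell_1$ ball, the regret against any $N$ rules is $O(\log N+\log d)$ at every horizon. The policy never randomizes, and the features may be adversarial. The regret against $s$-sparse rules is $O(s\log(dT))$.
* The linear model need not hold. Deviations from it cost only their fourth power.
* On $\ell_q$ balls we obtain matching upper and lower bounds. Against two rules, the exponent of $T$ is $\min\{q-1,1/2\}$.
* For well-conditioned features with bounded fourth moments, two convex programs per episode attain $O(s\log d\log T)$ against $s$-sparse rules, with no sparsity assumption on $\mu_0$.

### 1.1 Organization

Section 2 describes the model and Section 3 the policy. Upper and lower bounds are stated in Sections 4 and 5. Section 6 gives the policy based on convex programs. The theorems are proved in Section 7, and the technical lemmas in the appendix.

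### 1.2 Related Work

**Dynamic pricing and learning.** With known noise and a dense $\mu_0$, the best bounds we know are $O(\sqrt{T\log d})$ [JN16] and $O(d\log T)$ [XW21]. They hold against the clairvoyant, and hence against any rule. Recent work on unknown noise [CDFW26, FHL+26] also uses the clairvoyant benchmark and has regret polynomial in $T$.

Restricted benchmarks have been studied under weaker assumptions on demand. Treating $N$ rules as bandit arms gives $O(\sqrt{NT\log N})$ [ACFS02]. For arbitrary valuations, the regret against linear rules is $\tilde\Theta(d^{1/3}T^{2/3})$ [XW22]. Random price shocks give regret of order $\sqrt T$ against the best linear approximation of demand [NSW19]. Our lower bound builds on the uninformative prices of [BR12].

**Aggregation and forecasting.** Regret $O(\log N)$ is well known for strongly convex losses with full information; see [Win17]. Our seller observes neither the revenue of other prices nor its gradient. We use the multiplicative update of [CMS07], exponentiated gradient [KW97], and the root-finding step of defensive forecasting [VTS05]. Online learners that audit a forecast appear in work on multicalibration [GJRR23, FP26]. What we add is Lemma 3.1, together with an auditor for each rule whose step size is proportional to that rule's disagreement with the seller. This choice removes the horizon from the bound.

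**High-dimensional statistics.** Fourth-order dependence on a nuisance error is the theme of orthogonal statistical learning [FS23]. Section 6 applies that idea, along with the optimality argument behind sharp Lasso inequalities [KLT11]. Our main theorem works differently: it assumes no estimation rate and no moment condition. Lemma 7.1 uses the second-moment method of sparse detection [ITV10].

### 1.3 Notations

We write $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|_0$ for the number of nonzero entries. Constants $c,C>0$ may change from line to line. They depend only on the quantities $F,W,\bar p$ below, and on $K$ and $C_{\min}$ where these are assumed. The same holds for $O(\cdot)$ and $\Theta(\cdot)$.

## 2 Choice model

In period $t$ the seller sees $x_t\in[-1,1]^d$, where $d\ge2$ and the first coordinate equals one. She posts a price $p_t\in[0,\bar p]$ and observes $y_t=\mathbb I(v_t\ge p_t)$, where
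$$v_t=u_t+z_t,\qquad u_t\in I:=[-W,W].$$
The pair $(x_t,u_t)$ may depend arbitrarily on the past. Let $\mathcal G_t$ contain everything determined by the time $p_t$ is posted, including $u_t$. The noise $z_t$ is independent of $\mathcal G_t$ and has a known distribution $F$. We call the market *linear* if $u_t=\mu_0\cdot x_t$ for a fixed unknown $\mu_0$.

### 2.1 Technical assumptions

Write $f=F'$, $S=1-F$ and $h=f/S$. The first assumption is in force throughout. It holds for normal and logistic noise.

**Assumption 2.1.** The density $f$ is positive and $C^3$. It and its first three derivatives are bounded, and $h'>0$ everywhere.

The second assumption is used only where stated.

**Assumption 2.2.** The features are i.i.d., and $\mathbb E(\nu\cdot x_t)^4\le K\|\nu\|_2^4$ for all $\nu$, where $K\ge4$ is fixed.

### 2.2 Benchmark rules and performance metric

The expected revenue at price $p$ is $r(p,u)=pS(p-u)$, and
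$$\partial_pr(p,u)=S(p-u)\,\big(1-p\,h(p-u)\big).$$
For $p\geq0$, the derivative of $p\,h(p-u)$ is at least $h(p-u)$. Hence $r(\cdot,u)$ is unimodal with a unique maximizer $g(u)>0$. We assume $\bar p\ge g(W)$. Since $S$ and $h$ are bounded below on compact sets, there is $c_0>0$ such that
$$r(g(u),u)-r(p,u)\ge2c_0\,(p-g(u))^2\qquad(u\in I,\ p\in[0,\bar p]).\tag{1}$$
Define
$$\kappa(a)=1+g(a)\frac{f'}{f}(g(a)-a)=\frac{h'}{h^2}(g(a)-a)>0 .$$
Implicit differentiation gives $g'=\kappa/(1+\kappa)\in(0,1)$. The interval $P=[g(-W),g(W)]$ therefore has length at most $2W$. Fix $m_0,m_1>0$ with $m_0\le f(p-u)\le m_1$ on $P\times I$.

A *rule* $\pi$ is any source of recommended prices $\pi_t$ that the seller sees before posting $p_t$. Its recommendations are evaluated along the actual history:
$$\mathsf{Regret}(T;\pi)=\mathbb E\sum_{t=1}^T\big[r(\pi_t,u_t)-r(p_t,u_t)\big].$$
Projecting $\pi_t$ onto $P$ can only raise its revenue, so we assume $\pi_t\in P$. The class $\Pi_s$ of *$s$-sparse rules* consists of the rules $\pi_t=g(\nu\cdot x_t)$ with $\|\nu\|_0\le s$ and $\|\nu\|_1\le W$. Every flat price in $P$ belongs to $\Pi_1$. The clairvoyant posts $g(u_t)$.

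## 3 A Balanced-Stakes Pricing (BSP) Policy

Suppose the seller acts as if the mean valuation were $a$ and posts $p=g(a)$. The residual $y-S(p-a)$ then has mean
$$\Delta=S(p-u)-S(p-a).$$
This one quantity almost determines what another price would have gained.

**Lemma 3.1.** There is $C_0>0$ such that for all $a,u\in I$ and $\pi\in P$, with $p=g(a)$ and $D=\pi-p$,
$$r(\pi,u)-r(p,u)\le\kappa(a)D\Delta-c_0D^2+C_0|D|(u-a)^2 .$$

The policy keeps a population of traders who bet on the residual. There is one trader for each rule $i$ and each radius $R\in\{1,2,\dots\}$. Set
$$L=\frac{2C_0}{m_0},\quad M=\max_I\kappa+2WL,\quad\eta=\min\Big\{\frac1{4WM},\frac{c_0}{2M^2}\Big\},\quad\varepsilon=\frac{c_0m_0}{2Lm_1}.$$

> **Algorithm 1: BSP policy**
>
> **Input:** countably many rules $\pi^i$, with weights $w_i>0$ such that $\sum_iw_i\le1$.
>
> Trader $(i,R)$ starts with wealth $\omega=w_i2^{-R}$ and a vector $G=0\in\mathbb R^d$. In each period $t$:
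>
> 1. Each trader forms the vector $\hat\mu$ with entries
> $$\hat\mu_l=R\,\frac{\sinh(\varepsilon G_l/R)}{\sum_{j=1}^d\cosh(\varepsilon G_j/R)},$$
> and lets $b$ be the projection of $\hat\mu\cdot x_t$ onto $I$.
> 2. Each trader announces the stake function
> $$A(a)=\kappa(a)\big(\pi^i_t-g(a)\big)+L\,\big|\pi^i_t-g(a)\big|\,(b-a).$$
> 3. Let $a_t$ be the smallest root in $I$ of $\sum_{\rm traders}\omega A(a)=0$. Post $p_t=g(a_t)$ and observe $y_t$.
> 4. Each trader updates
> $$\omega\leftarrow\omega\,\big[1+\eta A(a_t)\big(y_t-S(p_t-a_t)\big)\big],$$
> $$G\leftarrow G+|\pi^i_t-p_t|\,\big(y_t-S(p_t-b)\big)\,x_t .$$

The policy is well defined. We have $|A(a)|\le M|\pi^i_t-g(a)|\le2WM$, so wealth stays positive and the sum in Step 3 converges uniformly. Every stake function is continuous, nonnegative at $-W$ and nonpositive at $W$. A root therefore exists. By the choice of $a_t$, total wealth never changes.

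With $N$ rules and a known bound on $\|\mu_0\|_1$, one radius suffices. A period then costs $O(Nd)$ operations and a one-dimensional root search.

## 4 Regret analysis

**Theorem 4.1 (Regret Upper Bound).** In every market, linear or not, BSP satisfies
$$\mathsf{Regret}(T;\pi^i)\le C\Big(\log\frac1{w_i}+(1+\|\mu\|_1^2)\log d+\sum_{t=1}^T\mathbb E(u_t-\mu\cdot x_t)^4\Big)$$
for all $T$, all $i$ and all $\mu\in\mathbb R^d$.

We outline the argument here and prove the theorem in Section 7.1. Write $D_t=\pi^i_t-p_t$.

1. No trader can own more than the total wealth. So each trader's winnings are at most a constant plus a small multiple of $\sum_tD_t^2$.
2. If the trader's opinion $b_t$ equalled $u_t$, its expected winnings would cover the first and last terms in Lemma 3.1. The shortfall is of order $\sum_t|D_t|(u_t-b_t)^2$.
3. The unweighted sum $\sum_t(u_t-b_t)^2$ can be of order $\sqrt{T\log d}$. The weighted sum is at most $C\log d$ plus a small multiple of $\sum_tD_t^2$. The curvature term $-c_0D_t^2$ pays for both multiples.

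**Corollary 4.2.** Consider a linear market with $\|\mu_0\|_1\le W$ and arbitrary features.

(a) Given any $N$ rules, BSP has regret at most $C(\log N+\log d)$ against each of them, at every horizon.

(b) For one fixed family of rules and weights, BSP has regret at most $Cs\log(dT)$ against every rule in $\Pi_s$, for all $s$ and $T$ simultaneously.

### 4.1 Role of the $\ell_1$ bound

For $1\le q\le2$ and $B\ge W$, let $\mathcal M_q(B)$ be the set of linear markets that satisfy Assumption 2.2 and $\|\mu_0\|_q\le B$. As always, $|u_t|\le W$. Put
$$\Lambda=B^{2q}\,T^{q-1}(\log d)^{2-q}.$$

**Corollary 4.3.** On $\mathcal M_q(B)$, BSP has regret $O(\log N+\Lambda)$ against $N$ rules and $O(s\log(dT)+\Lambda)$ against $\Pi_s$. It needs no knowledge of $q$, $B$, $s$ or $T$.

## 5 Lower bound on regret

The lower bounds hold for all policies, including randomized ones that know $q$, $B$, $s$ and $T$. We use the condition
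$$(\log f)''\big(g(\alpha)-\alpha\big)\ne0\quad\text{for some }|\alpha|<W,\tag{2}$$
which normal and logistic noise satisfy.

**Theorem 5.1.** There are $c,T_0>0$ such that the following hold for $T\ge T_0$ and $d\ge T^6$.

(a) Assume (2), and let $1\le q\le2$ and $B\ge W$. There are two flat prices in $P$ such that every policy has regret at least $c\min\{\Lambda,\sqrt T\}$ against one of them, in some market of $\mathcal M_q(B)$.

(b) Let $1\le s\le\sqrt{T/\log d}$. Every policy has regret at least $cs\log d$ against the clairvoyant, in some market of $\mathcal M_1(W)$ with $\|\mu_0\|_0\le s$.

Part (b) is of the same type as [JN16, Theorem 5.1], and we include it for completeness. With the largest admissible $s$, it gives the bound $\Omega(\sqrt{T\log d})$ against the clairvoyant. Part (a) is proved in three steps.

1. An $\ell_q$ ball can hide a signal of variance $\tau^2\approx B^q(\log d/T)^{1-q/2}$ in coefficients too small to detect. To the seller, this signal is independent noise.
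2. With a suitable intercept, the extra noise leaves the sale probability at $g(\alpha)$ almost unchanged. By (2), it moves the best flat price by order $\tau^2$. Thus a nearly uninformative price appears although $F$ is known.
3. As long as $T\tau^8$ is small, the seller loses order $T\tau^4$ whether or not she tests for the extra noise.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1(a), the minimax regret on $\mathcal M_q(B)$ is

* $\Theta(\min\{\Lambda,\sqrt T\})$ against the hardest pair of rules;
* $\Theta(s\log d+\Lambda)$ against $\Pi_s$, provided $\Lambda\le\sqrt T$ and $1\le s\le\sqrt{T/\log d}$.

This follows from Corollary 4.3, Theorem 5.1, and the $O(\sqrt T)$ regret of Exp3 for two arms with bounded rewards [ACFS02].

### 5.1 Role of the noise distribution and of binary feedback

In [JN16], a seller who observes the valuations does no better, up to a logarithmic factor, than one who observes only sales. This equivalence fails beyond the $\ell_1$ ball. Also, condition (2) cannot be dropped.

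**Proposition 5.3.** Let the $u_t\in I$ be arbitrary, let $T\ge2$, and consider $N\ge2$ rules.

(a) If $\log f$ is affine on $\{p-u:p\in P,\,u\in I\}$, then regret $O(\log N)$ is achievable with binary feedback.

(b) If the noise is normal, $W$ is small enough relative to its standard deviation, and $v_t$ is revealed after each period, then regret $O(\log N\log T)$ is achievable.

## 6 A policy based on convex programs

The policy of Corollary 4.2(b) enumerates sparse rules. For well-conditioned features this can be avoided.

Episode $k\ge1$ has length $2^k$, and the first episode uses the price $g(0)$. At the start of each later episode, split the previous episode into two halves of size $n$. From the first half, compute
$$\tilde\mu\in\arg\min_{\|\mu\|_1\le W}\ \frac1n\sum_t\Big(\int_0^{\mu\cdot x_t}S(p_t-u)\,du-y_t\,\mu\cdot x_t\Big).$$
On the second half, set
$$\tilde u_t=\tilde\mu\cdot x_t,\qquad Y_t=\tilde u_t+\frac{y_t-S(p_t-\tilde u_t)}{f(p_t-\tilde u_t)}.$$
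Let $H(a)=\kappa(a)g'(a)f(g(a)-a)$ and $\lambda=C_\lambda\sqrt{(\log d)/n}$, where $C_\lambda$ is a large constant. Compute
$$\hat\mu\in\arg\min_{\|\mu\|_1\le W}\ \frac1{2n}\sum_tH(\tilde u_t)(Y_t-\mu\cdot x_t)^2+\lambda\|\mu\|_1,\tag{3}$$
and post $g(\hat\mu\cdot x_t)$ throughout the episode. The weight $H$ measures the revenue cost of an error, whereas maximum likelihood weights errors by Fisher information.

**Theorem 6.1.** Consider a market in $\mathcal M_1(W)$ with $\mathbb E\,x_tx_t^{\mathsf T}\succeq C_{\min}\mathrm{Id}$, where $C_{\min}>0$. For all $s\ge1$ and $T\ge2$, this policy has regret $O(s\log d\log T)$ against every rule in $\Pi_s$.

## 7 Proof of Theorems

### 7.1 Proof of Theorem 4.1

Fix $i$ and $\mu$, and follow trader $(i,R)$ with $R=\max\{1,\lceil\|\mu\|_1\rceil\}$. Let $\hat\mu_t$, $b_t$ and $A_t$ be its vector, opinion and realized stake in period $t$. Write
$$D_t=\pi^i_t-p_t,\qquad\Delta_t=S(p_t-u_t)-S(p_t-a_t),\qquad e_t=u_t-\mu\cdot x_t,$$
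$$V=\mathbb E\sum_tD_t^2,\qquad U=\mathbb E\sum_t|D_t|(u_t-b_t)^2 .$$

**Step 1: the winnings are small.** The trader's final wealth is at most one. Take logarithms, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ together with $|A_t|\le M|D_t|$. The stake $A_t$ is $\mathcal G_t$-measurable, and the residual has conditional mean $\Delta_t$. Since $\eta M^2\le c_0/2$, we get
$$\mathbb E\sum_tA_t\Delta_t\le\frac{\log(1/w_i)+R\log2}{\eta}+\frac{c_0}2V.\tag{4}$$

**Step 2: the winnings control the regret.** By the mean value theorem, $\Delta_t=m(u_t-a_t)$ for some $m\in[m_0,m_1]$. Since $2(b-a)(u-a)\ge(u-a)^2-(u-b)^2$,
$$(b_t-a_t)\Delta_t\ge\frac{m_0}2(u_t-a_t)^2-\frac{m_1}2(u_t-b_t)^2 .$$
Recalling that $Lm_0/2=C_0$, we obtain
$$A_t\Delta_t\ge\kappa(a_t)D_t\Delta_t+C_0|D_t|(u_t-a_t)^2-\frac{Lm_1}2|D_t|(u_t-b_t)^2 .$$
Lemma 3.1 now gives
$$\mathsf{Regret}(T;\pi^i)\le\mathbb E\sum_tA_t\Delta_t-c_0V+\frac{Lm_1}2U.\tag{5}$$

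**Step 3: the weighted error is small.** Let $\gamma_t=|D_t|(y_t-S(p_t-b_t))x_t$. The vector $\hat\mu_t$ is the mean of exponential weights on the $2d$ vertices of the $\ell_1$ ball of radius $R$, with gain vectors $\gamma_t$ and learning rate $\varepsilon/R^2$. Each vertex has gain in $[-R|D_t|,R|D_t|]$. Applying Hoeffding's lemma to the increments of the log-partition function gives, on every path,
$$\sum_t(\mu-\hat\mu_t)\cdot\gamma_t\le\frac{R^2\log(2d)}\varepsilon+\frac\varepsilon2\sum_tD_t^2 .\tag{6}$$

Given $\mathcal G_t$, the $t$-th term on the left has mean
$$m|D_t|\,(u_t-b_t)\,(u_t-\hat\mu_t\cdot x_t-e_t)$$
for some $m\in[m_0,m_1]$. Since $b_t$ is a projection onto $I$ and $u_t\in I$, we have $(u_t-b_t)(u_t-\hat\mu_t\cdot x_t)\ge(u_t-b_t)^2$. The conditional mean is therefore at least
$$\frac{m_0}2|D_t|(u_t-b_t)^2-\frac{m_1}2|D_t|e_t^2 .$$
Moreover, $\frac{m_1}2|D_t|e_t^2\le\frac\varepsilon2D_t^2+\frac{m_1^2}{8\varepsilon}e_t^4$. Taking expectations in (6) yields
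$$\frac{m_0}2U\le\varepsilon V+\frac{R^2\log(2d)}\varepsilon+\frac{m_1^2}{8\varepsilon}\,\mathbb E\sum_te_t^4 .\tag{7}$$

Substitute (4) and (7) into (5). The coefficient of $V$ is $c_0/2-c_0+Lm_1\varepsilon/m_0=0$, and the remaining terms give the claim. ∎

### 7.2 Proof of Corollaries 4.2 and 4.3

For Corollary 4.2(a), take $w_i=1/N$ and $\mu=\mu_0$.

For part (b), fix $1\le s\le d$ and $j\ge1$. Consider the rules in $\Pi_s$ whose coefficients lie in $W2^{-j}\mathbb Z$. There are at most $(d\,2^{j+2})^s$ of them, and we divide the weight $2^{-s-j}$ equally among them. The family consists of all these rules, over all $s$ and $j$.

Given a rule in $\Pi_s$, round its coefficients toward zero with $j=\lceil\log_2(2T)\rceil$. Each price moves by at most $sW/T$, so total revenue changes by $O(s)$. The rounded rule has $\log(1/w_i)=O(s\log(dT))$, and Theorem 4.1 applies.

For Corollary 4.3, let $\mu$ keep the entries of $\mu_0$ that exceed $\lambda=\sqrt{(\log d)/T}$ in absolute value. Then
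$$\|\mu\|_1\le B^q\lambda^{1-q},\qquad\|\mu_0-\mu\|_2^2\le B^q\lambda^{2-q}.$$
Hence $\|\mu\|_1^2\log d\le\Lambda$ and $\sum_t\mathbb Ee_t^4\le K\Lambda$. The additive term $\log d$ is absorbed because regret is at most $\bar pT$ and $\Lambda\ge c\min\{T,\log d\}$. ∎

### 7.3 Proof of Theorem 5.1

Let coordinates $2,\dots,d$ of each $x_t$ be independent uniform signs. Fix an intercept $\alpha'$, an integer $k\ge1$ and $\lambda>0$, and put $\tau^2=k\lambda^2$. Among these coordinates take $k$ disjoint blocks of size $n=\lfloor(d-1)/k\rfloor$. Let $J$ contain one uniformly chosen coordinate from each block, independently. We compare two markets, ignoring for the moment the constraint $|u_t|\le W$.

* In the *planted* market, $u_t=\alpha'+\lambda\sum_{l\in J}x_{t,l}$.
* In the *blurred* market, $u_t=\alpha'+\xi_t$. The $\xi_t$ are i.i.d., independent of the features, and distributed as $\lambda$ times a sum of $k$ independent signs.

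**Lemma 7.1.** There is $c_1>0$ with the following property. Suppose that $T\ge2$, $d\ge T^6$, $k\le T$, $|\alpha'|\le W$, $\tau\le W$ and $\lambda^2\le c_1(\log d)/T$. Then any policy's expected total revenue in the planted market, averaged over $J$, is within $\bar p\,T^{-1/4}$ of its expected total revenue in the blurred market.

**Lemma 7.2.** Let $\alpha$ satisfy (2). There are $c,c_2,T_0>0$ such that, if $T\ge T_0$ and $\tau^2\le c_2T^{-1/4}$, one can find $\beta=O(\tau^2)$ and flat prices $p^0,p^1\in P$ with the following property. Every policy has regret at least $cT\tau^4$, either against $p^0$ in the market $u_t\equiv\alpha$, or against $p^1$ in the blurred market with $\alpha'=\alpha+\beta$.

With $k=1$, Lemma 7.2 also shows that the exponent four in Theorem 4.1 cannot be increased.

*Part (a).* Put $\rho=(W-|\alpha|)/2$, $B'=\rho B/W$ and $\tau_*^2=c_2T^{-1/4}$. Choose
$$\lambda=\min\Big\{\sqrt{c_1(\log d)/T},\ \tau_*\Big\},\qquad k=\Big\lfloor\min\big\{(B'/\lambda)^q,\ \tau_*^2/\lambda^2\big\}\Big\rfloor .$$
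For large $T$ we have $1\le k\le T$, $\tau\le\tau_*\le\rho$ and $|\beta|\le\rho$. The planted coefficient vector satisfies
$$\|\mu_0\|_q\le|\alpha+\beta|+\lambda k^{1/q}\le W-\rho+\rho B/W\le B.$$

If $\lambda=\tau_*$, then $\tau=\tau_*$. Otherwise $\lambda^2=c_1(\log d)/T$ and $\tau^2\ge\frac12\min\{(B')^q\lambda^{2-q},\tau_*^2\}$. In both cases,
$$T\tau^4\ge c\min\{\Lambda,\sqrt T\},$$
and the right side is bounded away from zero.

The market $u_t\equiv\alpha$ lies in $\mathcal M_q(B)$, so we are done if the first alternative of Lemma 7.2 holds. Suppose the second holds. A flat price earns the same in the planted and blurred markets. By Lemma 7.1, some $J$ then gives regret at least $cT\tau^4-\bar pT^{-1/4}$ against $p^1$.

It remains to enforce $|u_t|\le W$. Condition the feature distribution on the event $|\lambda\sum_{l\in J}x_l|\le\rho$. By Hoeffding's inequality, this event fails with probability at most $2e^{-\rho^2/(2\tau_*^2)}$. Conditioning thus changes the regret by $O(T^2e^{-cT^{1/4}})$. Before conditioning, $\mathbb E(\nu\cdot x)^4\le3\|\nu\|_2^4$. For large $T$ the conditioned features therefore satisfy Assumption 2.2, and the market lies in $\mathcal M_q(B)$.

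*Part (b).* Take $\alpha'=0$, $k=s$ and $\lambda^2=\min\{c_1,W^2\}(\log d)/T$. Then $k\lambda\le W$, so every planted market is admissible. The clairvoyant earns $\mathbb E\,r(g(\xi),\xi)$ per period. In the blurred market, the seller earns at most $\max_p\mathbb E\,r(p,\xi)$ per period. By (1), the difference is at least
$$2c_0\operatorname{Var}g(\xi)\ge2c_0\,(\min_Ig')^2\,s\lambda^2 .$$
Multiply by $T$ and apply Lemma 7.1. ∎

### 7.4 Proof of Proposition 5.3

Suppose that $\partial_p^2r\le-c$ on $P\times I$. Suppose also that the seller can compute a statistic $\hat G_t$, bounded in absolute value by some $\Gamma\ge1$, with
$$\mathbb E[\hat G_t\mid\mathcal G_t]=\partial_pr(p_t,u_t)+O(1/T).$$
Start from weights $\omega_i=1/N$. Post $p_t=\sum_i\omega_i\pi_t^i$ and update $\omega_i\leftarrow\omega_i(1+\eta'(\pi^i_t-p_t)\hat G_t)$, where $\eta'=c'/\Gamma^2$ and $c'$ is small. The total weight is conserved. As in (4),
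$$\sum_tD_t\hat G_t\le\frac{\log N}{\eta'}+c'\sum_tD_t^2 .$$
By strong concavity, the regret in period $t$ is at most $D_t\,\partial_pr(p_t,u_t)-cD_t^2/2$. The total is therefore $O(\Gamma^2\log N)$. We verify the two suppositions in each case.

*Part (a).* On the stated interval $f'=\ell f$ for some $\ell$, so $f+\ell S$ equals a constant $\ell_0$. Hence $\hat G_t=(1+\ell p_t)y_t-\ell_0p_t$ is bounded and unbiased. Also $\partial_p^2r=-(2+\ell p)f\le-m_0$, because $1+\ell p=\kappa(g^{-1}(p))>0$.

*Part (b).* At $(p,u)=(g(0),0)$ we have $\partial_p^2r=-(1+\kappa(0))f(g(0))<0$. By continuity, strong concavity holds for small $W$. Let $\sigma^2$ be the noise variance and $\Omega=\sqrt{2\log T}/\sigma$. Let $k_\Omega$ be the sinc kernel whose Fourier transform is the indicator of $[-\Omega,\Omega]$. Then $|k_\Omega|\le\Omega$, and Fourier inversion gives
$$\mathbb E[k_\Omega(v_t-p_t)\mid\mathcal G_t]=f(p_t-u_t)+O(1/T).$$
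Take $\hat G_t=y_t-p_tk_\Omega(v_t-p_t)$, for which $\Gamma^2=O(\log T)$. ∎

### 7.5 Proof of Theorem 6.1

Fix an episode other than the first. Conditionally on the history before the previous episode, the records of that previous episode are i.i.d.

*First stage.* The optimality condition for $\tilde\mu$, tested at $\mu_0$, gives
$$\frac{m_0}n\sum_t\big((\tilde\mu-\mu_0)\cdot x_t\big)^2\le2W\Big\|\frac1n\sum_t\big(y_t-S(p_t-u_t)\big)x_t\Big\|_\infty .$$
Replacing the empirical second-moment matrix by its expectation changes the quadratic form by at most $4W^2$ times the largest entrywise error. By Hoeffding's inequality, this error and the norm on the right both have second moment $O((\log d)/n)$. Hence
$$\mathbb E\|\tilde\mu-\mu_0\|_2^4\le C(\log d)/n.\tag{8}$$

*Second stage.* Condition also on $\tilde\mu$. Let $Z$ be the supremum, over $\|\mu\|_1\le W$, of the $\ell_\infty$ distance between the gradient of the quadratic term in (3) and its expectation. It is controlled by $d^2+d$ averages of bounded centered variables, so $\mathbb P(Z>z)\le4d^2e^{-cnz^2}$. For large $C_\lambda$ this gives
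$$\mathbb E(Z-\lambda)_+^2\le C/(dn).\tag{9}$$

For a fresh feature vector $x$, write $u,\tilde u,\hat u$ for its inner products with $\mu_0,\tilde\mu,\hat\mu$. Let $\bar Y$ be the conditional mean of $Y_t$ given $x_t=x$. Taylor's theorem gives $|\bar Y-u|\le C(\tilde u-u)^2$. For $\|\nu\|_1\le W$ and $\delta=\nu-\hat\mu$, the optimality condition for (3) yields
$$\mathbb E_x\big[H(\tilde u)(\bar Y-\hat u)\,\delta\cdot x\big]\le Z\|\delta\|_1+\lambda(\|\nu\|_1-\|\hat\mu\|_1).\tag{10}$$
Taking $\nu=\mu_0$ shows that $\|\hat\mu-\mu_0\|_2^2\le C(Z+\lambda+\|\tilde\mu-\mu_0\|_2^2)$. So (8) holds for $\hat\mu$ as well.

Now let $\nu$ be $s$-sparse. The right side of (10) is then at most
$$\big(\sqrt d\,(Z-\lambda)_++2\lambda\sqrt s\big)\|\delta\|_2.$$

*Revenue.* Put $\theta=\delta\cdot x$, and apply Lemma 3.1 with $a=\hat u$ and $\pi=g(\hat u+\theta)$. Here $D=g'(\hat u)\theta+O(\theta^2)$ and $c|\theta|\le|D|\le|\theta|$. The revenue difference is therefore at most
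$$H(\hat u)(u-\hat u)\theta-c\theta^2+C\theta^2|u-\hat u|+C|\theta|(u-\hat u)^2 .$$
Since $H$ is Lipschitz,
$$H(\hat u)(u-\hat u)=H(\tilde u)(\bar Y-\hat u)+O\big((\hat u-u)^2+(\tilde u-u)^2\big).$$
Since $|\theta|\le2W$, we also have $C\theta^2|u-\hat u|\le c\theta^2/2+C'|\theta|(u-\hat u)^2$. By Young's inequality, the revenue difference is at most
$$H(\tilde u)(\bar Y-\hat u)\theta-\frac c4\theta^2+C\big((\hat u-u)^4+(\tilde u-u)^4\big).$$

Average over $x$, using (10), Assumption 2.2 and $\mathbb E_x\theta^2\ge C_{\min}\|\delta\|_2^2$. Maximizing over $\|\delta\|_2$ gives the bound
$$C\big(s\lambda^2+d(Z-\lambda)_+^2+\|\hat\mu-\mu_0\|_2^4+\|\tilde\mu-\mu_0\|_2^4\big).$$
By (8) and (9), its expectation is $O(s(\log d)/n)$. The episode has $4n$ periods, and there are $O(\log T)$ episodes. ∎

## 8 Conclusion

Logarithmic regret in high-dimensional pricing does not require sparse valuations. A simple benchmark and an $\ell_1$ bound are enough. An undetectable signal of variance $\tau^2$ costs order $\tau^2$ per period against the clairvoyant, but only order $\tau^4$ against a simple rule. On the $\ell_1$ ball, the latter cost adds up to $\log d$.

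Some questions remain. We have not tracked the dependence of the constants on the noise level, nor optimized the condition $d\ge T^6$. When $\Lambda>\sqrt T$, our bounds match for a fixed number of rules, but they do not determine the minimax regret against $\Pi_s$.

## A Proof of Technical Lemmas

### A.1 Proof of Lemma 3.1

We have
$$r(\pi,u)-r(p,u)=r(\pi,a)-r(p,a)+\int_a^u\!\!\int_p^\pi\partial_p\partial_ur .$$
By (1), the first difference on the right is at most $-2c_0D^2$. The integrand is Lipschitz on $P\times I$, and at $(p,a)$ it equals
$$f(p-a)+pf'(p-a)=\kappa(a)f(p-a).$$
Also $\Delta=f(p-a)(u-a)+O((u-a)^2)$. So for some constant $C_1$ the integral is at most
$$\kappa(a)D\Delta+C_1D^2|u-a|+C_1|D|(u-a)^2 .$$
Finally, $C_1D^2|u-a|\le c_0D^2+\frac{C_1^2}{4c_0}D^2(u-a)^2$ and $|D|\le2W$. ∎

### A.2 Proof of Lemma 7.1

Let $\bar v_t$ equal $v_t$ if $v_t\in[0,\bar p]$, and otherwise record only the side on which $v_t$ falls. A policy's revenue is a function of $(x_t,\bar v_t)_{t\le T}$ and its random seed, with values in $[0,\bar pT]$. It suffices to bound the total variation distance between the two laws of these data by $T^{-5/4}$.

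Let $\phi_u$ be the density of $\bar v$ when the mean valuation is $u$, with respect to Lebesgue measure on $[0,\bar p]$ plus two unit atoms. It is uniformly Lipschitz in $u$, and it is bounded below for $|u|\le3W$. By Chebyshev's inequality, $\bar\phi=\mathbb E\phi_{\alpha'+\xi}$ is bounded below too.

Fix two supports $J,J'$, with mean valuations $u_J(x)$ and $u_{J'}(x)$. Given $\zeta=\lambda\sum_{l\in J\cap J'}x_l$, these two variables are independent and identically distributed. The conditional mean $\mathbb E[\phi_{u_J}\mid\zeta]$ is Lipschitz in $\zeta$. Hence, pointwise in $\bar v$,
$$\mathbb E_x[\phi_{u_J}\phi_{u_{J'}}]=\bar\phi^2+\operatorname{Var}\big(\mathbb E[\phi_{u_J}\mid\zeta]\big)\le\bar\phi^2+C\lambda^2|J\cap J'| .$$
Divide by $\bar\phi$ and integrate. Under the blurred law, the product of the two one-period likelihood ratios has mean at most $1+C_2\lambda^2|J\cap J'|$.

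For independent $J$ and $J'$, the overlap is $\mathrm{Binomial}(k,1/n)$, and $n\ge d/(2k)$. Take $c_1=1/(4C_2)$. The chi-square divergence of the planted mixture from the blurred law then satisfies
$$1+\chi^2\le\mathbb E\,e^{C_2T\lambda^2|J\cap J'|}\le\Big(1+\frac{d^{1/4}}n\Big)^k\le\exp(2k^2d^{-3/4})\le\exp(2T^{-5/2}).$$
So the total variation distance is at most $\frac12\sqrt{\chi^2}\le T^{-5/4}$. ∎

### A.3 Proof of Lemma 7.2

Set $p^0=g(\alpha)$, $z_*=p^0-\alpha$ and $\beta=\tau^2f'(z_*)/(2f(z_*))$. The two demand curves are
$$S_0(p)=S(p-\alpha),\qquad S_1(p)=\mathbb E\,S(p-\alpha-\beta-\xi).$$
Write $r_j(p)=pS_j(p)$.

The variable $\beta+\xi$ has mean $\beta$ and second moment $\tau^2+O(\tau^4)$. Its third and fourth moments are $O(\tau^4)$. With $z=p-\alpha$, Taylor's theorem gives
$$S_1(p)-S_0(p)=\beta f(z)-\tfrac12\tau^2f'(z)+O(\tau^4),$$
$$S_1'(p)-S_0'(p)=\beta f'(z)-\tfrac12\tau^2f''(z)+O(\tau^3).$$
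By the choice of $\beta$, and since $r_0'(p^0)=0$,
$$|S_1(p)-S_0(p)|\le C\tau^2\big(|p-p^0|+\tau^2\big),\tag{11}$$
$$r_1'(p^0)=-\tfrac12\tau^2p^0f(z_*)\,(\log f)''(z_*)+O(\tau^3).$$

Let $p^1$ maximize $r_1$ on $[0,\bar p]$. For large $T$ it lies in $P$, by (1) and (11), because $p^0$ is interior to $P$. By (2), $|r_1'(p^0)|=\Theta(\tau^2)$. Since $r_1''$ is bounded, it follows that $r_1(p^1)-r_1(p^0)\ge2c_3\tau^4$ for some $c_3>0$. It also follows that
$$r_1(p)-r_1(p^0)\le C\tau^2|p-p^0|+C(p-p^0)^2\le c_3\tau^4+C_3(p-p^0)^2.$$
Therefore
$$r_1(p^1)-r_1(p)\ge\max\{0,\ c_3\tau^4-C_3(p-p^0)^2\}.\tag{12}$$

Let $Q=\sum_t(p_t-p^0)^2$ and $\iota=\min\{1,c_3/(8C_3)\}$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws of the seller's history in the two markets. If $\mathbb E_0Q\ge\iota T\tau^4$, then (1) gives the first alternative.

Suppose instead that $\mathbb E_0Q<\iota T\tau^4$. Both demand curves stay away from $0$ and $1$ on $[0,\bar p]$. The chain rule and (11) give
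$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\tau^4(\mathbb E_0Q+T\tau^4)\le2CT\tau^8\le2Cc_2^4\le\tfrac18,$$
provided $c_2$ is small enough. Markov's inequality gives $\mathbb P_0(Q\le4\iota T\tau^4)\ge3/4$. By Pinsker's inequality, the same event has $\mathbb P_1$-probability at least $1/2$. Summing (12) over $t$, the regret against $p^1$ in the blurred market is at least $c_3T\tau^4/4$. ∎
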